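# A Conservative and Systematic Algorithm for Adapting Ground Partial-Order Plans

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanks and Weld proved that a partial-order library plan can be adapted to a new problem by a search that is sound, complete, and systematic. Their theorem bounds neither the time the search takes nor the amount by which it changes the plan. For ground STRIPS problems and library plans of the kind their planner generates, we give an algorithm that has the same three properties and supplies both bounds.

The algorithm lists every solution sequence exactly once, in order of the number $k$ of step insertions and deletions that separate it from some linearization of the library plan. It reaches a nearest solution in time $(bp)^{O(p)}N^{O(1)}$, where $p=ke+\delta+1$. Here $N$ is the input size, $b$ bounds the number of actions and library steps that can supply any one proposition, $e$ bounds the size of an action, and $\delta$ is the number of new goals. Hanks and Weld's breadth-first algorithm can take exponential time when $k$, $b$, $e$, and $\delta$ are all at most three. Unless FPT = W[1], none of the four parameters can be omitted, and no bound of this kind holds if $k$ is replaced by the number of unrestricted retractions and refinements.

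## 1. Introduction

A planner reuses an old plan in the hope that a small repair will be cheaper than a new plan. The hope rests on two expectations. If a solution lies close to the old plan, the planner should return such a solution. And the combinatorial part of its work should depend on the size of the repair, even when the plan is long.

Hanks and Weld (1995) gave plan adaptation a formal basis with SPA, an algorithm that starts at a library plan and moves through the graph of partial plans by refining and retracting decisions. Their main result is that SPA has three properties:

- **Soundness**: any plan it returns solves the problem.
- **Completeness**: it can reach every solution plan, whatever library plan it is given.
- **Systematicity**: apart from its starting point, it considers no partial plan twice.

Neither expectation follows from these properties. This paper adds both to the theorem, for ground STRIPS problems.

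### 1.1 Motivation

Hanks and Weld estimate informally that a repair requiring $h$ operations should cost about $(b+1)^h$, where $b$ is the generative branching factor. The estimate treats retraction as a single extra option. But a long plan offers many decisions to retract and many places to put a new step, and a partially ordered plan may have exponentially many linearizations. The difficulty is to find where the repair belongs.

Our algorithm, CPA (the "conservative plan adaptor"), keeps a short list of proposed changes and tries to arrange the rest of the library plan around them by constraint propagation. Our central lemma says that a failure can always be traced to a small number of steps and propositions. That number is polynomial in the parameters named in the abstract and does not otherwise depend on the plan. The search for the next change can be confined to those steps and propositions.

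We prove the following.

- CPA is sound, complete, and systematic, and lists the solution sequences in order of distance from the library plan. If the $i$th has distance $k$, it appears within time $i\,(bp)^{O(p)}N^{O(1)}$, where $p=ke+\delta+1$ (Theorem 1). No bound is needed on the length or width of the plan, or on the number of actions that require or delete a proposition.
- With breadth-first search, SPA can take exponential time on problems that one inserted step would solve, however it selects flaws and retractions (Theorem 2).
- A weakened form of the $(b+1)^h$ estimate holds for repairs that respect the order of the surviving steps (Corollary 1). For arbitrary repairs no algorithm attains even that form, unless FPT = W[1] (Theorem 3).
- Under the same assumption, each of the four parameters is necessary (Theorem 4).

Unlike SPA, CPA works with ground actions and outputs totally ordered plans. Action schemas over a finite set of constants must be instantiated first, and $b$ then counts their instances.

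Section 2 reviews earlier work and Section 3 defines the representation. Section 4 presents the algorithm, and Section 5 proves its properties. Section 6 gives the lower bounds, Section 7 credits the techniques we use, and Section 8 concludes.

## 2. Previous Work on the Cost of Adaptation

SPA extends the SNLP planner of McAllester and Rosenblitt (1991). Like PRIAR (Kambhampati & Hendler, 1992), it stores a plan together with its causal structure.

Nebel and Koehler (1995) showed that reuse offers no general worst-case gain over generation. They also showed that *conservative* modification, which keeps as much of the old plan as possible, can be harder than generation. Liberatore (2005) proved further hardness results for case-based planning. Au, Muñoz-Avila, and Nau (2002) showed that derivational analogy, which is not conservative, can shrink the search space exponentially.

Fox, Gerevini, Long, and Serina (2006) argued that closeness to the old plan is valuable in itself. Saetti and Scala (2022) obtain plans of minimum distance, for a different distance from ours, by compiling repair into optimal planning. The cost of the search is then left to a general planner.

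The closest work is that of de Haan, Roubíčková, and Szeider (2013), who study the parameterized complexity of reusing a totally ordered plan. Their tractable cases add steps before and after the stored plan or an infix of it. When new steps may be interleaved with old ones, all the parameter combinations they consider are intractable. Our theorem allows insertions and deletions anywhere in any linearization of a partial order. It does not conflict with theirs: our parameters differ, and we charge for every omitted step, whereas their model skips an inapplicable step at no cost.

## 3. Library Plans and Their Adaptations

### 3.1 Data Structures

A *problem* consists of a finite set $A$ of actions, an initial state $I$, and a set $G$ of goals. An action $a$ has sets of propositions $\mathrm{pre}(a)$, $\mathrm{add}(a)$, and $\mathrm{del}(a)$, the last two disjoint. It *writes* the propositions that it adds or deletes. A *solution* is a sequence of actions that is executable from $I$ and makes every goal true.

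**Definition:** *A* fitted plan *consists of a set $S$ of $n$ steps, each an occurrence of an action, a strict partial order $\prec$, and a set of causal links. An initial step $0$ precedes all of $S$ and a goal step $\infty$ follows it. Each precondition $Q$ of each $t\in S$ has one link $u\xrightarrow{Q}t$, and each goal $Q$ has at most one link $u\xrightarrow{Q}\infty$. In every link the producer $u$ precedes the consumer, and either $u=0$ or $u$ adds $Q$. Two conditions hold:*

- **(L1)** *If $u\xrightarrow{Q}t$ is a link and $w\in S\setminus\{u,t\}$ writes $Q$, then $w\prec u$ or $t\prec w$.*
- **(L2)** *Any two steps with the same action are ordered by $\prec$.*

A goal without a link is a *new goal*. We keep a link $0\xrightarrow{Q}t$ even if $Q\notin I$. SPA would record it as an open condition.

Every ground solution plan generated by SNLP yields a fitted plan, once we discard the links to goals no longer wanted and keep all steps and orderings. Condition (L1) says that no link is threatened, since SNLP counts both adders and deleters as threats. For (L2), observe that each step $s$ of the stored plan produces some link $s\xrightarrow{Q}t$. Another step $s'$ with the same action also adds $Q$, so $s'\prec s$, or $s'=t$, or $t\prec s'$.

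A solution sequence also yields a fitted plan, by linking each condition to its last preceding writer, or to $0$ if there is none. CPA's output can therefore be stored in the library.

### 3.2 Distance and Parameters

**Definition:** *An* adaptation *is a sequence of* events *obtained by listing $S$ in an order consistent with $\prec$, declaring each step* kept *or* dropped, *and inserting actions anywhere. Its* cost *is the number of dropped and inserted events. The kept and inserted events are* effective, *and their actions form its* outcome. *It is* valid *if the outcome is a solution.*

Dropped events have no effect on the state. The *distance* $d(\sigma)$ of an action sequence $\sigma$ is the least cost of an adaptation with outcome $\sigma$. Clearly $|\sigma|-n\le d(\sigma)\le|\sigma|+n$.

Throughout, $N$ is the size of the problem and the fitted plan together, and:

- $\delta$ is the number of new goals;
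- $e\ge1$ bounds $|\mathrm{pre}(a)\cup\mathrm{add}(a)\cup\mathrm{del}(a)|$ for every action $a$;
- $b\ge2$ bounds, for every proposition $Q$, the quantity $1+|\{s\in S: s\text{ adds }Q\}|+|\{a\in A: a\text{ adds }Q\}|$.

Thus $b$ bounds the candidates that ground SNLP would examine for an open condition of the library plan: the initial step, an existing step, or a new step.

## 4. The CPA Algorithm

CPA has two levels. The upper level divides the solutions among the entries of a search frontier. The lower level decides whether an entry contains a solution within a given distance.

### 4.1 The Main Loop

An entry is an executable sequence $\pi$ with a tag. The *completions* of $\langle\pi,\text{OPEN}\rangle$ are the solutions that begin with $\pi$. The only completion of $\langle\pi,\text{CLOSED}\rangle$ is $\pi$. Let $f$ be the number of propositions.

```
function CPA
1   Frontier := a stack holding <empty sequence, OPEN>
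2   for k = 0, 1, 2, ... do
3       Deferred := an empty stack
4       while Frontier is not empty do
5           pop an entry <π, tag>
6           if it has no completion of distance at most k
7               then push it on Deferred
8           else if tag = CLOSED then output π
9           else push on Frontier <πa, OPEN> for each a applicable after π,
                 and also <π, CLOSED> if π is a solution
10      if nothing has been output and k ≥ n + 2^f then return failure
11      Frontier := Deferred
```

Line 9 *expands* the entry. The rest of this section implements the test on line 6.

### 4.2 Accounting for a Prefix

A *residue* of $\pi$ is a pair $(R,c)$, recording the steps $R$ that remain and the cost $c$ already paid. The empty sequence has the single residue $(S,0)$. Each residue $(R,c)$ of $\pi$ gives residues of $\pi a$ as follows.

If no step of $R$ has action $a$, it gives $(R,c+1)$. Otherwise let $s$ be the earliest such step, which exists by (L2), and let $J=\{s'\in R:s'\preceq s\}$. If $J=\{s\}$, it gives $(R\setminus J,c)$. If $J$ is larger, it gives both $(R,c+1)$ and $(R\setminus J,\,c+|J|-1)$.

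Let $P_R$ be the plan restricted to $R$, with each link from a removed step into $R\cup\{\infty\}$ redirected to start at $0$.

A CLOSED entry passes the test if some residue has $c+|R|\le k$. An OPEN entry passes if, for some residue with $c\le k$, the plan $P_R$ has a valid adaptation of cost at most $k-c$ from the state reached by $\pi$. It remains to decide whether a fitted plan has a valid adaptation within a given budget, which we again call $k$.

### 4.3 Skeletons

A *skeleton* is a sequence of $m$ labels, no two naming the same step. Labels have three forms:

- $\mathrm{insert}(a)$, for an action $a$;
- $\mathrm{keep}(s)$, for a step $s\in S$;
- $\mathrm{drop}(s,H)$, for $s\in S$ and $H\subseteq\mathrm{add}(s)$. The set $H$ lists the effects of $s$ that are supposed to be true even without it.

Insert and drop labels are *edits*. The $i$th label occupies *slot* $2i-1$, and the even slots $0,2,\dots,2m$ are the gaps around the labels. The initial step has slot $-1$ and the goal step has slot $2m+1$.

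A *demand* is a pair $(Q,j)$ of one of three kinds:

- slot $j$ holds $\mathrm{insert}(a)$ and $Q\in\mathrm{pre}(a)$;
- slot $j$ holds $\mathrm{drop}(s,H)$ and $Q\in H$;
- $j=2m+1$ and $Q$ is a new goal.

For a demand $(Q,j)$, let $j^-$ be the last slot before $j$ holding an insert or keep label that writes $Q$, or $-1$ if there is none. The demand is *supported* if that label adds $Q$, or if $j^-=-1$ and $Q\in I$.

A *break* is also a pair $(Q,j)$ of one of three kinds:

- slot $j$ holds $\mathrm{insert}(a)$ and $Q\in\mathrm{del}(a)$;
- slot $j$ holds $\mathrm{drop}(s,H)$ and $Q\in\mathrm{add}(s)\setminus H$;
- $j=-1$ and $Q\notin I$.

For a break $(Q,j)$, let $j^+$ be the first slot after $j$ holding an insert label that adds $Q$, or $2m+2$ if there is none.

**Definition:** *A* placement *assigns a slot $x(s)$ to every step, subject to the following constraints.*

- **(P1)** *The steps $0$ and $\infty$ and the named steps have their own slots. Every other step has an even slot.*
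- **(P2)** *If $s,t\in S$ and $s\prec t$, then $x(s)\le x(t)$.*
- **(P3)** *For a demand $(Q,j)$ and an unnamed step $w\in S$ that deletes $Q$, we do not have $j^-<x(w)<j$.*
- **(P4)** *For a break $(Q,j)$ and a link $u\xrightarrow{Q}t$ whose consumer has no drop label, we do not have $x(u)\le j<x(t)<j^+$.*

The *subject* of an instance of (P2), (P3), or (P4) is $s$, $w$, or $t$ respectively. Instances of (P3) and (P4) are *causal constraints*, and $Q$ is their *proposition*.

### 4.4 Placing the Library Steps

The function `Place` starts with every step in the latest slot that (P1) allows it. While the current assignment violates some constraint, `Place` picks one such constraint and *moves* its subject:

- for (P2), to its latest allowed slot not exceeding the current slot of $t$;
- for (P3) or (P4), to its next earlier allowed slot.

If no such slot exists, the move *fails* and the function stops. If no violation remains, it returns the placement.

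Each move records up to two earlier moves. The *main parent* of a (P2) move is the most recent move of $t$. The main parent of a (P3) or (P4) move is the previous move of its subject. A (P4) move also has a *side parent*, the most recent move of the producer $u$. A parent is absent if the step concerned has not yet moved.

On failure, `Place` returns a *conflict*: the causal constraints used by the failed move and by its ancestors under both kinds of parent.

### 4.5 Extending a Skeleton

The *suppliers* of $Q$ are the labels $\mathrm{insert}(a)$ and $\mathrm{keep}(s)$ for which $a$ or $s$ adds $Q$. There are fewer than $b$ of them. The following function is first called on the empty skeleton.

```
function Repair(Z, k): true or false
1   if Z has an unsupported demand, on a proposition Q, then
2       K := the suppliers of Q
3   else if Place(Z) returns a placement then return true
4   else K := the union, over the constraints in the conflict, of
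              the suppliers of the constraint's proposition and
              all drop labels for its subject (if the subject is in S)
5   for each Z' obtained by putting a label of K anywhere in Z do
6       if Z' is a skeleton with at most k edits and k + ke + δ labels,
           and Repair(Z', k) then return true
7   return false
```

## 5. Soundness, Completeness, Systematicity, and Running Time

**Theorem 1:** *For every ground STRIPS problem and every fitted plan, CPA has the following properties.*

1. *Soundness. Every output is a solution.*
2. *Completeness. Every solution is output. If there is none, CPA halts with failure.*
3. *Systematicity. No entry is generated twice, no two pending entries share a completion, and no solution is output twice.*
4. *Conservatism. Solutions are output in nondecreasing order of distance.*
5. *Running time. If the $i$th output has distance $k$, it is produced after at most $i(n+k+1)$ expansions and in total time*
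$$i\,(bp)^{O(p)}N^{O(1)},\qquad p=ke+\delta+1.$$
*The implied constants are absolute. The first output requires space polynomial in $N+k$.*

Systematicity here concerns the plans on the frontier. The test on line 6 may examine a skeleton more than once, and all of that work is included in the time bound.

We first show that `Repair` is correct, then bound its cost, and finally return to the main loop.

### 5.1 Soundness of the Test

**Lemma 1:** *If all demands of a skeleton are supported and it has a placement, then there is a valid adaptation whose cost is the number of edits in the skeleton.*

List the slots in order. At an odd slot put the event described by its label. At an even slot put the steps placed there, all kept, in an order consistent with $\prec$. By (P1) and (P2) this is an adaptation of the stated cost.

Consider a demand $(Q,j)$. Because it is supported, $Q$ is true after slot $j^-$. No insert or keep label between $j^-$ and $j$ writes $Q$, and by (P3) no unnamed step there deletes it. So $Q$ is true on reaching slot $j$. This covers the new goals and the preconditions of inserted actions.

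Every other condition has a link $u\xrightarrow{Q}t$ with $t$ kept or $t=\infty$. By (L1), only an inserted event can delete $Q$ between $u$ and $t$, and each such event is a break.

Suppose there is no break $(Q,j)$ with $x(u)\le j<x(t)$. Then either $u$ is kept and adds $Q$, or $u=0$ and $Q\in I$, or $u$ is dropped and $(Q,x(u))$ is a demand. In each case $Q$ is true just after $u$ and stays true until $t$.

Otherwise take the last such break. By (P4), $j^+\le x(t)$. So an inserted event adds $Q$ after that break and before $t$, and $Q$ stays true until $t$. ∎

### 5.2 Conflicts Are Small

**Lemma 2:** *On a skeleton with $m$ labels and at most $k$ edits, `Place` runs in time polynomial in $N+m$. If it fails, its conflict has at most $(m+1)(1+kebm)$ constraints, and no assignment satisfying (P1) and (P2) satisfies all of them.*

A step has at most $m+1$ allowed slots, so it makes at most $m$ successful moves. A violated constraint can be found in polynomial time. This gives the time bound.

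Call the slot to which a move takes its subject the *value* of the move, and give the failed move value $-\infty$. Let $\mathcal A$ consist of the failed move and its ancestors.

Suppose $x$ satisfies (P1), (P2), and the conflict. We show by induction in time that, for each move in $\mathcal A$, $x$ puts the subject no later than the value of the move. If a parent is absent, the step concerned is still in its latest allowed slot, and (P1) gives the bound that the parent would have given.

- For a (P2) move, $x(s)\le x(t)$, and the main parent bounds $x(t)$ by the current slot of $t$. Since $x(s)$ is allowed, the claim follows.
- For a (P3) move, the main parent bounds $x(w)$ by the current slot of $w$, and the constraint excludes that slot.
- For a (P4) move, the side parent gives $x(u)\le j$. The main parent bounds $x(t)$ by the current slot of $t$, and the constraint excludes that slot.

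Applied to the failed move, the claim is a contradiction.

To bound the size of the conflict, call a sequence of moves obtained by following main parents a *chain*. Passing from a move to its main parent never decreases the value, and strictly increases it if the move used a causal constraint. Only unnamed steps move successfully, so the possible values are $-\infty,0,2,\dots,2m-2$. A chain therefore uses at most $m+1$ causal constraints, however many steps it passes through.

Every move in $\mathcal A$ lies on the chain that starts at the failed move or on a chain that starts at a side parent. A side parent is a successful move of a step $u\in S$ that adds $Q$, for a break $(Q,j)$ with $j$ at least the current slot of $u$. Thus $j\ne-1$, and the break belongs to an edit. The edits break at most $ke$ propositions, each of these is added by at most $b$ steps, and each step moves successfully at most $m$ times. So there are at most $kebm$ side parents, and $1+kebm$ chains cover $\mathcal A$. ∎

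### 5.3 Completeness of the Test

**Lemma 3:** *If a valid adaptation of cost at most $k$ exists, then `Repair`, called on the empty skeleton, returns true.*

Fix such an adaptation $\omega$. Label each inserted event $\mathrm{insert}(a)$. Label each dropped step $\mathrm{drop}(s,H)$, where $H$ consists of the members of $\mathrm{add}(s)$ that are true at that point of $\omega$.

These labels and the new goals make at most $ke+\delta$ demands, each of which is true at its point in $\omega$. For each demand, consider the last effective event before it that writes its proposition. If this event exists, it adds the proposition. If it is a kept step $s$, label it $\mathrm{keep}(s)$. Let $M^*$ be the set of all labeled events, so that $|M^*|\le k+ke+\delta$.

For $M\subseteq M^*$, let $Z_M$ list the labels of $M$ in the order of $\omega$. It is a skeleton within the limits on line 6. We claim that a call on $Z_M$ either returns true on line 3 or puts in $K$ the label of some event of $M^*\setminus M$. The lemma then follows by induction on $|M^*\setminus M|$, since line 5 tries every position.

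Suppose first that line 1 selects an unsupported demand $(Q,j)$. Some effective event before it writes $Q$, for otherwise $Q\in I$ and $j^-=-1$, and the demand would be supported. The last such event adds $Q$ and belongs to $M^*$. It is not in $M$, since it would then support the demand. Its label is a supplier of $Q$.

Suppose instead that `Place` fails. Assign each step to the slot in which it lies in $\omega$, relative to the events of $M$. This assignment $x$ satisfies (P1) and (P2), so by Lemma 2 it violates a constraint in the conflict. There are two cases.

*The constraint is (P3), for a demand $(Q,j)$ and a step $w$.* If $\omega$ drops $w$, then $w\in M^*\setminus M$ and its drop label is in $K$. Otherwise $w$ deletes $Q$ after slot $j^-$ and before slot $j$. The last effective writer of $Q$ before slot $j$ adds $Q$, so it comes after $w$. That event is in $M^*$. It is not in $M$, by the definition of $j^-$, and its label is a supplier of $Q$.

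*The constraint is (P4), for a break $(Q,j)$ and a link $u\xrightarrow{Q}t$.* If $\omega$ drops $t$, then $t\in M^*\setminus M$, because $t$ has no drop label in $Z_M$. Its label is in $K$. Otherwise $Q$ is true on reaching $t$. But for all three kinds of break, $Q$ is false in $\omega$ just after slot $j$. So some event after slot $j$ and before $t$ adds $Q$. Since $x(u)\le j$, condition (L1) shows that this event is inserted, and hence in $M^*$. It is not in $M$, because $x(t)<j^+$. Its label is a supplier of $Q$. ∎

### 5.4 The Cost of the Test

**Lemma 4:** *`Repair` decides whether a valid adaptation of cost at most $k$ exists, in time $(bp)^{O(p)}N^{O(1)}$ and space polynomial in $N+k$.*

Correctness follows from Lemmas 1 and 3. The recursion has depth at most $k+ke+\delta<2p$, so by Lemma 2 a conflict has $O(bp^3)$ constraints. Apart from the choice of $H$ in a drop label, a call has $O(b^2p^3)$ labels and at most $2p$ positions to choose from. Along one branch a set $H$ is chosen at most $k$ times, in at most $2^e$ ways each time. The number of calls is therefore at most
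$$2^{ke}\bigl(O(b^2p^4)\bigr)^{2p}=(bp)^{O(p)}.$$
Depth-first search, generating the sets $H$ one at a time, gives the space bound. ∎

**Lemma 5:** *The test of Section 4.2 is correct. For entries of length at most $n+k+1$, it runs within the bounds of Lemma 4.*

Every set $R$ in a residue is closed upward under $\prec$. If a link $u\xrightarrow{Q}t$ is redirected, no member of $R$ precedes $u$. So every writer of $Q$ in $R\setminus\{t\}$ follows $t$, and (L1) holds in $P_R$. Condition (L2) is inherited. Thus $P_R$ is a fitted plan, and none of $b$, $e$, $\delta$ has increased.

Write $d(\sigma,R)$ for distance from $P_R$. It suffices for correctness to prove that
$$d(\pi\sigma)=\min\{c+d(\sigma,R):(R,c)\text{ a residue of }\pi\}.\tag{1}$$

A *matching* pairs some positions of $\sigma$ with distinct steps of $R$ having the same actions, so that a later position is never paired with a $\prec$-earlier step. The kept steps of an adaptation give a matching. Conversely, given a matching, the union of $\prec$ with the order of the matched positions is acyclic, so the matching arises from an adaptation. Hence
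$$d(\sigma,R)=|\sigma|+|R|-2\mu(\sigma,R),$$
where $\mu$ is the largest size of a matching.

Consider matchings of $a\sigma$. Those that omit the first position have maximum size $\mu(\sigma,R)$. If the first position is matched, its partner is $s$ or a later step with action $a$, where $s$ and $J$ are as in Section 4.2. All other partners then lie outside $J$. Conversely, any matching of $\sigma$ into $R\setminus J$ can be extended by pairing the first position with $s$. Therefore
$$d(a\sigma,R)=\min\{1+d(\sigma,R),\ |J|-1+d(\sigma,R\setminus J)\},$$
with the second term absent if $s$ does not exist. If $J=\{s\}$, the second term attains the minimum, since $\mu(\sigma,R)\le1+\mu(\sigma,R\setminus J)$. Induction on $\pi$ gives (1).

Whenever a residue has two successors, both have larger cost. So at most $2^k$ residues have cost at most $k$. They can be generated depth first, with one call to `Repair` for each. ∎

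### 5.5 Proof of Theorem 1

Only CLOSED entries are output, and they are created only for solutions. This is soundness.

Expansion partitions the completions of an entry among its children. So the completions of the entries in `Frontier` and `Deferred` always partition the solutions not yet output. Each entry other than the first has a unique parent, and an expanded entry is discarded. This is systematicity.

An entry expanded in round $k$ is a prefix of a solution of distance at most $k$, so its length is at most $n+k$. Each round is therefore finite. When round $k$ ends, no pending entry has a completion of distance at most $k$. It follows that round $k$ outputs exactly the solutions of distance $k$. This gives conservatism and shows that every solution is output, provided line 10 does not report failure wrongly. A solvable problem has a solution of fewer than $2^f$ steps, whose distance is less than $n+2^f$. So line 10 reports failure exactly when there is no solution.

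If an OPEN entry passes the test, so does one of its children. Because `Frontier` is a stack, the next output is a completion of that entry. Every entry expanded before the $i$th output is thus a prefix of one of the first $i$ outputs. There are at most $i(n+k+1)$ such prefixes. Each expansion creates at most $|A|+1$ entries, and each entry is tested at most once per round. Lemma 5 now gives the time bound, and for $i=1$ the space bound. ∎

## 6. When Is Adaptation Cheap?

For fixed $b$ and $e$, Theorem 1 finds a nearest solution in polynomial time whenever $k+\delta=O(\log N/\log\log N)$. It can also be expressed in terms of SPA's operations.

**Corollary 1:** *Suppose $h\ge1$ retractions and refinements turn a fitted plan into a solution plan, and some linearization of the result respects $\prec$ on the surviving library steps. Then CPA finds a solution in time $(beh)^{O(eh)}N^{O(1)}$.*

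Each operation adds or removes at most one step, so that linearization has distance at most $h$. Each new goal needs its own refinement, so $\delta\le h$. ∎

We now show that SPA does not share Theorem 1's guarantee, and that the hypotheses above are needed.

### 6.1 A Lower Bound for SPA

**Theorem 2:** *There are problems with $n$-step library plans, $b=3$, $e=2$, $\delta=0$, and a solution at distance one, on which breadth-first SPA processes at least $2^{n/2-3}$ entries, however it selects flaws and retractions.*

Let action $W_i$ require $Q$ and add goal $g_i$, for $1\le i\le n$. Let action $C$ add $Q$ and require nothing. The library plan was built with $Q$ initially true and has one step for each $W_i$. In the new problem $I$ is empty, and inserting $C$ solves it.

Every solution plan has at least $n$ links on $Q$, and SPA's adjusted plan has none. Generating an entry adds at most one link. So SPA processes all entries of depth less than $n$ before it returns.

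We may assume $n\ge6$. Put $j=\lfloor(n-1)/2\rfloor$, and descend from the initial DOWN entry as follows. Support the first two open conditions that SPA selects by new copies $c$ and $c'$ of $C$. Support each of the next $j-2$ by either $c$ or $c'$. Resolve each selected threat in agreement with the order: $c$, the consumers of $c$, $c'$, the consumers of $c'$.

All these choices are consistent, and each link needs at most one threat resolution. The $2^{j-2}$ ways of choosing therefore lead to distinct entries of depth at most $2j<n$. ∎

This bound concerns the breadth-first search that Hanks and Weld specify. It does not apply to every heuristic ordering of the frontier.

### 6.2 Repairs That Reverse Orderings

The Multicolored Clique problem gives a graph with vertex classes $V_1,\dots,V_r$ and asks for a clique with one vertex in each class. It is W[1]-hard with parameter $r$ (Fellows, Hermelin, Rosamond, & Vialette, 2009). We may assume that $r\ge2$, that the classes are nonempty and independent, and that every vertex has a neighbor in every other class. Put $\kappa=\binom r2$.

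Following an idea of Marx and Razgon (2009), we build a digraph $D$. For a class $V_i=\{v_1,\dots,v_q\}$, create nodes $y_{i,0},\dots,y_{i,q}$ and a *return arc* from $y_{i,q}$ to $y_{i,0}$. For each $\ell$ and each $j\ne i$, add a path from $y_{i,\ell-1}$ to $y_{i,\ell}$. It has new interior nodes, and one arc for every edge joining $v_\ell$ to $V_j$.

The paths for fixed $i,j$ form *row* $(i,j)$, and those for fixed $i,\ell$ form a *segment*. An edge between $V_i$ and $V_j$ *owns* two arcs, one in row $(i,j)$ and one in row $(j,i)$.

**Lemma 6:** *A set of at most $\kappa$ edges owns an arc of every directed cycle of $D$ if and only if it is the edge set of a multicolored clique.*

Each of the $2\kappa$ rows forms a cycle with its return arc, so such a set owns exactly one arc in each row. If the arcs it owns for class $i$ are not all in one segment, every segment of that class retains an intact path, and a cycle survives. So the chosen edges use one vertex from each class, and they form a clique. Conversely, a clique cuts every path in one segment of each class, which destroys all cycles. ∎

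**Theorem 3:** *Unless FPT = W[1], there is no computable $F$ and no algorithm that finds a solution in time $F(h,b,e)N^{O(1)}$ whenever $h$ of SPA's retractions and refinements suffice to reach one. This holds even for $b=4$ and $\delta=0$, and even if any solution may be returned.*

Take a proposition for each arc of $D$, a goal for each node, and a token for each pair of classes. Each node has an action that requires its entering arcs and adds its leaving arcs and its goal. Each edge has an action that requires and deletes the token of its pair of classes, and adds the two arcs it owns. Then $b=4$ and $e\le2r-1$.

The old initial state contains the tokens and the return arcs. The library plan has one step for each node, with links along the row arcs, from $0$ for the return arcs, and to the goals. It has no threats, and SNLP can generate it without any protection constraints. The new initial state contains only the tokens.

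A solution must use every node action, and it uses at most $\kappa$ edge actions. If none of these edges owns the arc $(y,z)$, then the first occurrence of $y$ precedes the first occurrence of $z$. So the edges used own an arc of every cycle, and Lemma 6 gives a clique.

Conversely, given a clique, retract the $2\kappa$ links on its arcs. SPA permits this, because no constraint protects these links and each producer retains its link to a goal. Support the resulting open conditions from the $\kappa$ edge actions. Link their tokens from $0$, and link each return arc from its tail. By Lemma 6 the ordering is acyclic.

The only possible threat is from a node $y$ to the new link on a clique arc $(y,z)$. But $z$ now precedes $y$, by way of the return arc. So $5\kappa+r$ operations produce a solution plan.

We may assume $F$ is nondecreasing. Running the supposed algorithm for the time allotted to $h=5\kappa+r$, and checking its output, would decide Multicolored Clique in fixed-parameter time. ∎

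### 6.3 Each Parameter Is Needed

**Theorem 4:** *Deciding whether a fitted plan has a solution within distance $k$ is*

1. *W[1]-hard with parameter $k$, when $b=4$, $e=2$, and $\delta$ is unrestricted;*
2. *NP-hard when $k=1$, $b=7$, $\delta=1$, and $e$ is unrestricted;*
3. *W[1]-hard with parameter $k+\delta$, when $e=3$ and $b$ is unrestricted;*
4. *NP-hard when $b=e=3$, $\delta=0$, and $k$ is unrestricted.*

In all four constructions $I$ is empty.

For (1), use $D$ again. Each node is a library step with its own action, which does nothing. Each row arc $g=(y,z)$ is a new goal, with a step $d_g$ that deletes it and a step $u_g$ that adds it. Let $\prec$ be generated by $y\prec d_g$ and $u_g\prec z$ for these arcs, and by $y\prec z$ for each return arc $(y,z)$. Each edge has an action that adds its two arcs. No action has preconditions. Set $k=\kappa$.

If no inserted or dropped event writes $g$, a valid adaptation must put $d_g$ before $u_g$, and hence $y$ before $z$. So the inserted and dropped events must write an arc of every cycle, including one in each of the $2\kappa$ rows. Only edge actions write two arcs, so all $\kappa$ events are inserted edge actions, and Lemma 6 gives a clique. Conversely, given a clique, Lemma 6 lets us put $d_g$ before $u_g$ for every row arc that it does not own. Appending its edge actions gives a solution.

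For (2), use 3-SAT with each clause wholly positive or wholly negative, which is NP-complete (Garey & Johnson, 1979). Each clause is a proposition. For each variable $v$ the library has steps $T_v\prec F_v$ without preconditions. Step $T_v$ adds the positive clauses containing $v$. Step $F_v$ deletes these and adds the negative clauses containing $v$. One further action requires all the clauses and adds the only goal. An adaptation of cost one must insert it.

Given such a valid adaptation, call $v$ false if $F_v$ precedes the insertion, and true otherwise. Each negative clause was added by some $F_v$, so it is satisfied. The last writer of each positive clause before the insertion is some $T_v$, so $F_v$ has not yet occurred and the clause is satisfied. Conversely, given a satisfying assignment, execute $T_v,F_v$ for the false variables, then $T_v$ for the true ones, then the inserted action, and then the remaining steps.

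For (3), take an empty library plan and a Multicolored Clique instance. Each vertex has an action that adds a proposition for that vertex. Each edge has an action that requires its two endpoints and adds a new goal for its pair of classes. Any solution needs $\kappa$ edge actions and a vertex action in each class. So one of length at most $r+\kappa$ exists exactly when there is a multicolored clique.

For (4), use Vertex Cover on graphs of degree at most three, which is NP-complete (Garey & Johnson, 1979). The edges are the goals, and each vertex has an action that adds its edges. The library plan has no steps and links every goal from $0$. A solution within distance $k$ exists exactly when there is a cover of size at most $k$. ∎

## 7. Related Work

Several ingredients of CPA are established techniques. The main loop ranks solutions by partitioning them, in the manner of Lawler (1972). Branching on the members of a conflict follows Reiter (1987). The placement constraints are closed under pointwise maximum, and propagation is known to solve such constraints (Jeavons & Cooper, 1995). The recurrence in Lemma 5 extends the usual one for longest common subsequences. Our contribution is the encoding of an adaptation as a skeleton and a placement, together with the bound on conflicts in Lemma 2.

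Chase and Garg (1998) use a similar monotone search to detect predicates in partially ordered computations, and Theorem 4(2) is akin to their hardness result for general predicates. Parts (3) and (4) of that theorem are standard reductions for bounded-length planning, included to complete the picture. The parameterized complexity of that problem is studied by Bäckström, Chen, Jonsson, Ordyniak, and Szeider (2012) and by Kronegger, Pfandler, and Pichler (2013). Insertions and deletions also define the alignments used in process mining, whose complexity is studied by Schwanen, Pakusa, and van der Aalst (2026).

## 8. Conclusions

For ground STRIPS problems, a sound, complete, and systematic adaptor can also return the nearest solutions first. Its running time is a fixed polynomial in the input size, multiplied by a function of the distance, the branching factor, the action size, and the number of new goals. The reason is that an unsuccessful repair has a short explanation, even in a long and loosely ordered plan. Unless FPT = W[1], no such guarantee is possible for the number of SPA operations, since a few of them can reverse the order of many steps.

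### 8.1 Future Work

- We have not implemented CPA, and our results say nothing about its speed in practice.
- For fixed $b$ and $e$ our bound is $2^{O(p\log p)}N^{O(1)}$. We do not know whether the logarithm can be removed.
- The parameter $b$ is large when many ground actions or library steps add the same proposition. It would be useful to identify domains in which a lifted form of CPA avoids this cost.
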